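# Backgammon is Hard with One Piece

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few pieces make generalized backgammon hard. Witter proved NP-hardness and PSPACE-hardness for known dice rolls, using a number of pieces that grows with the input. We show that one piece per player is enough when the board length is written in binary and the rolls repeat. There is a single fixed cycle of ordinary rolls for which deciding the winner is PSPACE-complete. The input is just the board length and the locations of the two pieces, and in the hard positions neither player ever has a choice. The one-piece game is in PSPACE for every cycle. In contrast, deciding whether a player wins it against all possible rolls takes polynomial time.

## 1 Introduction

Backgammon is a race in which a player can block the opponent's pieces or send them back to the start. When each player has one piece left, blocking is impossible and there is almost nothing to decide.

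Such reduced games have long served as tractable models. Keeler and Spencer studied doubling in a continuous idealization [5], and Ross, Benjamin and Munson estimated winning chances from a simplified race [8]. Captures allow play to go on indefinitely, although McMullen showed that the standard game with random dice ends with probability one [10].

The complexity of backgammon was raised by Demaine [3] and first studied by Witter [9], whose paper is the closest earlier work. Witter considers three settings, according to whether the opponent's strategy and the rolls are known. All three reductions devote pieces to every variable and clause of a formula, and all three steer play with blocked points. We know of no earlier hardness result for a bounded number of pieces.

In this paper we determine what remains of these results with the fewest pieces possible. Table 1 gives the answer.

**Table 1.** Deciding whether Player 1 can win.

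| Setting | Many pieces, board of polynomial length [9] | One piece each, board length in binary |
|---|---|---|
| Known strategy, known rolls (KSKR) | NP-hard | PSPACE-complete, for one fixed cycle of rolls |
| Unknown strategy, known rolls (USKR) | PSPACE-hard | PSPACE-complete, for the same cycle |
| Unknown strategy, unknown rolls (USUR) | EXPTIME-hard | In P, for winning against all rolls |

The two columns encode the board differently. This is necessary: with a board length in unary, the one-piece game is solvable in polynomial time (Theorem 2).

The lower bound faces two obstacles. The first is that an almost empty board has nowhere to store a computation. We store it in the binary digits of the point where the pieces meet. If the players move at the same average speed on a board of length $n$, a capture at $x$ is followed by a meeting near $x/2$ or near $(x+n)/2$, depending on who captured. The game therefore acts as a shift register.

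The second obstacle is that the rolls cannot see this register. Who captures depends only on the time of the meeting modulo the length of the cycle, and this time mixes the current digits with the history of the game. We use an encoding in which old history cancels exactly, and what remains determines the next capture.

Computing with affine maps selected by residues goes back to Conway [2]. The link between halving modulo an integer and shift registers underlies the work of Klapper and Goresky [6]. Ben-Amram [1] and Eppstein [4] prove polynomial-space hardness for iterated piecewise affine maps on the integers. In those results the maps are designed freely, whereas ours must come from the capture rule. A recent result in a similar spirit is the Turing completeness of greedy UNO with an ultimately periodic deck [7]. Our proofs do not depend on these works.

Section 2 describes the one-piece game. Section 3 proves the lower bound, Section 4 the matching upper bound, and Section 5 treats unknown rolls.

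## 2 Backgammon with One Piece

We use the generalization of [9], with two six-sided dice and homes of six points. The points are $1,\dots,n$, and we put $N=n+1$. Player 1 (black) moves right and Player 2 (white) moves left. One unit of movement is a *pip*.

The two dice of a roll are played one after the other, in either order, and a double is played four times. A piece that ends a die on the opposing piece captures it. A captured black piece restarts from position $0$, and a captured white piece from position $N$.

With one piece each, no point is blocked, so every roll is played in full. A piece that can leave the board with one die is already home. Hence Player 1 wins on reaching a position at least $N$, and Player 2 on reaching a position at most $0$.

The pieces are *in contact* if black is to the left of white. Otherwise the game is a *race*, in which no capture is possible. We regard two plays with the same result as the same move.

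**Definition 1 (One-Piece Position).** A one-piece position consists of $n$ and the locations of the two pieces, all written in binary.

Suppose the rolls are known. Number the pips of both players consecutively in the order they are played. Let $B(s)$ and $W(s)$ be running totals of black and white pips after pip $s$, normalized so that $B(s)+W(s)=s$. Between captures there are constants $u,v$ such that

$$\text{black is at } B(s)-u, \qquad \text{white is at } N-W(s)+v .$$

Pieces in contact therefore meet at pip

$$s=N+u+v. \tag{1}$$

Assume that the meeting point $B(s)-u$ lies in $\{1,\dots,n\}$. Then nobody wins or has a choice in the turns before the meeting. If pip $s$ ends a roll, or ends a die of a double, the mover must capture. If it falls strictly inside a die of a double, the pieces must pass. A capture by Player 2 replaces $u$ by $B(s)$, and a capture by Player 1 replaces $v$ by $W(s)$.

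## 3 PSPACE-Hardness

This section proves the lower bound for known rolls. We first define the backgammon problems and the problem that we reduce from.

**Definition 2 (One-Piece USKR and KSKR).** A *cycle* is a list of rolls of even length. The players receive its rolls alternately, beginning with Player 1, and the list repeats forever. Given a cycle and a one-piece position, USKR asks whether Player 1 can win against every strategy of Player 2. KSKR asks whether Player 1 can win against a given strategy, presented as a circuit that computes a move from the position and the place in the cycle.

**Definition 3 (Recurrence).** Fix a finite alphabet $\Gamma$, a map $F:\Gamma^2\to\Gamma$, and disjoint sets of *accepting* and *rejecting* symbols. The input is a word $z_0\cdots z_{\ell-1}$ of odd length $\ell\ge3$, which is continued by

$$z_j=F(z_{j-1},z_{j-\ell}) \qquad (j\ge \ell).$$

It is promised that one of the two kinds of symbol occurs infinitely often and the other never occurs. The problem is to decide whether accepting symbols occur.

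Recurrence is PSPACE-hard for a suitable $F$, by the usual tableau argument. Take a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space, and let it repeat its final configuration forever. Pad its configurations to an even length $\ell+1$, so that the head never visits either end. Concatenate them into a sequence $\gamma_0\gamma_1\cdots$, recording the state in the scanned cell. Then $\gamma_{j+2}$ is a fixed function of $\gamma_{j-\ell},\gamma_{j-\ell+1},\gamma_{j-\ell+2}$. So the triples $z_j=(\gamma_j,\gamma_{j+1},\gamma_{j+2})$ obey a recurrence of the required form. A triple is accepting or rejecting if its last entry records such a state.

We fix this $F$. By adding unused symbols, we assume that $\Gamma=\{1,\dots,r\}$, where $r\ge2$ is a power of two.

**Theorem 1.** *There is a fixed cycle for which One-Piece USKR and KSKR are PSPACE-hard. This holds even for positions in which $n$ is a multiple of 24, neither player ever has a choice, and the game ends.*

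*Proof.* We reduce from Recurrence. We first describe gadgets that turn the game into a shift register. We then write down the run that we want the register to perform, and choose the cycle so that it does. The calculations are in Lemmas 1–4, which follow the proof.

**Gadgets.** Our gadgets are lists of rolls. Each starts with Player 1, ends with Player 2, and gives 48 pips to each player.

| Gadget | Rolls |
|---|---|
| plain | 4-4, 2-2, 2-2, 4-4, and the same four rolls again |
| write | 2-2, 5-6, 2-2, 3-3, 4-5, and the same five rolls again |
| stop | 4-4, 6-6, 5-5, 3-3, 3-3, 3-3 |

The cycle will consist of $\Lambda/2$ gadgets, for an even constant $\Lambda$. Cut each gadget into two *cells* of 48 pips, and number the cells of the repeated cycle $0,1,2,\dots$. Number the pips so that cell $A$ ends with pip $48A$. Play thus starts after pip $-48$, and we set $B(-48)=W(-48)=-24$. Then $B=W$ at the end of every gadget, and $|B-W|\le48$ always.

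The board has $n=24M$ points, where $M$ is chosen below. For integers $R,Z$ and a bit $\eta$, we say that the game is in *state* $(R,Z,\eta)$ if

$$u=24(R-Z)-8\eta,\qquad v=24(R-M)-1 .$$

Write $Z=2Z'+\eta'$ with $\eta'\in\{0,1\}$, and call $A=R-Z'$ the *address*. By (1), the next meeting is at pip

$$s=48A-24\eta'-8\eta,$$

which lies in cell $A$. Provided that $0<Z'<M$, the following three rules hold.

**(P)** *If cell $A$ belongs to a plain gadget and $\eta,\eta'$ are not both 1, the next state is $(R,Z',\eta')$.*

Here $s$ is $48A$, $48A-8$ or $48A-24$. Each of these ends a die of a white double, and $B(s)=24A-8\eta'$. The meeting point $24Z'+16\eta'+8\eta$ is on the board. Player 2 captures, and $u$ becomes $24(R-Z')-8\eta'$.

**(W)** *If cell $A$ is the first cell of a write gadget and $\eta=\eta'=0$, the next state is $(A+M,\,Z'+M,\,0)$.*

This cell has 25 black pips and 23 white pips, and $s$ ends the black roll 4-5. Player 1 captures on point $24Z'+1$, and $v$ becomes $24A-1$. The value $u=24(A-Z')$ is unchanged.

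**(S)** *If cell $A$ is the first cell of a stop gadget and $\eta=\eta'=0$, then Player 1 wins if $2Z'\ge M+3$, and Player 2 wins if $2Z'\le M-3$.*

Now $s$ is the eighth pip of the black roll 5-5, so the pieces pass. We have $B(s)=W(s)=24A$, so they pass at point $24Z'$. Player 1 needs $24(M-Z')+1$ more pips and Player 2 needs $24Z'$. A lead of more than 48 pips decides the race.

In short, each meeting drops the last digit of $Z$. A write gadget then adds $M$ to $Z$, with the side effect of adding $M-Z'$ to $R$. Our encoding makes these side effects cancel.

**Tokens.** Let $\Sigma_0=\{1,\dots,r\}$ and $\Sigma_1=\{r+1,\dots,2r\}$, with subscripts read modulo 2. Put $\theta_j=z_j+r\,(j\bmod 2)\in\Sigma_j$. For each $j\ge1$ define $r$ *tokens* $\sigma_{jr},\dots,\sigma_{jr+r-1}$. The first is $\theta_j$. The others list $\Sigma_{j-1}\setminus\{\theta_{j-1}\}$ in increasing order.

Let $e_\tau$ denote the unit vectors of $\mathbb Z^{2r}$. For $jr\le i<(j+1)r$, define the *tally*

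$$U_i=e_{\theta_{j-1}}+\sum_{jr\le l<i}e_{\sigma_l}+(j\bmod2)\sum_{\tau\in\Sigma_1}e_\tau .$$

We abbreviate $\hat\sigma_i=\sigma_{i-(\ell-1)r}$ and $\hat U_i=U_{i-(\ell-1)r}$. Note that $(\ell-1)r$ is a multiple of $2r$.

**The board.** The following constants do not depend on the input:

$$m=4r=2^\mu,\quad g=\mu+2,\quad \beta=2^g,\quad D=(2r+1)g,\quad G=10D,\quad \Lambda=m2^{4G}.$$

For $U\in\mathbb Z^{2r}$ put $U^{+}=\sum_\tau U(\tau)\beta^{\tau}$ and $U^{-}=\sum_\tau U(\tau)\beta^{-\tau}$. Define two more constants,

$$\iota=\sum_{\tau=1}^{2r}(\beta^\tau+\beta^{-\tau}),\qquad c=2^{4G}+(2^G+2^{2G})\,\iota/m .$$

The board is determined by

$$\lambda=2(\ell-1)r+1,\qquad k=2G+3G\lambda,\qquad M=2^k+c .$$

The binary expansion of $M$ has its ones at positions $k$, $4G$, $G\pm g\tau-\mu$ and $2G\pm g\tau-\mu$, for $1\le\tau\le2r$. The first of these stores data for later. The second times the next write. The others cancel the side effects on $R$.

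**The intended run.** A *step* is one meeting of the pieces. We schedule two writes per token. For $w\ge2r$, write number $w$ is due at step

$$t_w=3Gw+d_w,\qquad\text{where } d_{2i}=g\sigma_i \text{ and } d_{2i+1}=0 .$$

A token is thus recorded as a delay, and $0\le d_w<D$. Let $w_0=2(\ell+1)r$. The *run* consists of the steps $t>t_{w_0-1}$.

The intended value of $Z'$ at step $t$ is

$$Z_t=\sum_{w\,:\,t_w<t}\big\lfloor 2^{t_w-t}M\big\rfloor .$$

For $w=2i+\varepsilon\ge w_0$ with $\varepsilon\in\{0,1\}$, let $\bar w=w\bmod m$ and

$$R_w=\bar w c-2^G\big(U_i^++U_i^-+\varepsilon\beta^{-\sigma_i}\big)-2^{2G}\big(\hat U_i^++U_i^-+\varepsilon\beta^{-\sigma_i}\big). \tag{2}$$

The intended address of a step with $t_{w-1}<t\le t_w$ is $A_t=R_w-Z_t$, taken modulo $\Lambda$.

Each step of the run has one of three *types*.

- It is a *stop* step if it equals $t_{2jr}$ with $z_j$ rejecting, or $t_{2jr}+1$ with $z_j$ accepting.
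- It is a *write* step if it is any other step of the form $t_w$.
- Otherwise it is a *plain* step.

**The cycle.** For each even residue $A$ modulo $\Lambda$, we choose the gadget that occupies cells $A$ and $A+1$. It is a write gadget if $A$ is the address of a write step for some input of Recurrence. It is a stop gadget if $A$ is the address of a stop step for some input. Otherwise it is plain.

By Lemma 4 these instructions never conflict. The same lemma shows that every write or stop step addresses the first cell of a gadget of its own type, and that every plain step addresses a plain gadget. The cycle is one finite list, independent of the input.

**The starting position.** Lemma 2(a) shows that the sum defining $Z_t$ has no carries. Its leading one comes from the latest write. Hence $0<Z_t<2^k<M$. Consecutive writes are at least $3G-D$ steps apart, so with Lemma 2(b) we also have

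$$2^{G-D}\le Z_{t_w}\le M/4\qquad (w\ge w_0-1). \tag{3}$$

Let $Z=Z_{t_{w_0-1}}+M$, and choose $R\equiv R_{w_0}\pmod\Lambda$ with $M-\Lambda\le R<M$. Put the black piece on point $24(Z-R-1)$ and the white piece on point $24(R+1)$. By (3), both are on the board and they are in contact. The game is in state $(R,Z,0)$. These numbers have $O(\ell)$ digits and can be computed in polynomial time from $z_0,\dots,z_\ell$.

**Correctness.** We claim that the game follows the run up to its first stop step, in the sense that $Z'=Z_t$ and $R\equiv R_w\pmod \Lambda$ at each step $t_{w-1}<t\le t_w$. This holds at the first step.

Suppose it holds up to step $t$. Then the address is $A_t$, so the meeting is in a gadget of the right type. Let $\Omega$ be the set in Lemma 2(a). We have $\eta'=1$ only if $t-1\in\Omega$, and $\eta=1$ only if $t-2\in\Omega$. By that lemma, $\eta$ and $\eta'$ are not both 1. At a write or stop step both are 0, because such a step is within $D$ of a multiple of $3G$.

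So rule (P) applies at a plain step and rule (W) at a write step. Since there are no carries, halving the new value of $Z$ and rounding down gives $Z_{t+1}$. After a write step, Lemma 3 gives $R\equiv R_{w+1}$. The claim follows.

By the promise, a stop step is reached. If the input is rejected, it has the form $t=t_w$, and $2Z_t\le M/2$. If the input is accepted, it has the form $t=t_w+1$, and $2Z_t=M+Z_{t_w}\ge M+3$. By rule (S), Player 2 wins in the first case and Player 1 in the second. All moves are forced, so it does not matter whether the strategy of Player 2 is known. ∎

We now prove the four lemmas. They concern only the intended run, so they do not depend on the choice of cycle. Write $\mathbf 1$ for the all-ones vector.

**Lemma 1.**

*(a) The entries of $U_i$ and of $U_i+e_{\sigma_i}$ lie in $\{0,1,2\}$. The entries of $U_i$ sum to $1+(i\bmod 2r)$.*

*(b) The vector $U_i+e_{\sigma_i}$ equals $U_{i+1}+\mathbf 1$ if $2r$ divides $i+1$, and equals $U_{i+1}$ otherwise.*

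*(c) For $i\ge(\ell+1)r$, the token $\sigma_i$ is determined by $i\bmod 2r$, $U_i$ and $\hat U_i$, through a rule that does not depend on the input.*

*Proof.* Let $jr\le i<(j+1)r$. Part (a) holds because $\theta_{j-1},\sigma_{jr},\dots,\sigma_{jr+r-1}$ are distinct.

Part (b) is immediate unless $i+1=(j+1)r$. In that case the symbols just listed are $\theta_j$ and all of $\Sigma_{j-1}$. So $U_i+e_{\sigma_i}$ is $e_{\theta_j}+\sum_{\tau\in\Sigma_1}e_\tau$ for even $j$, and $e_{\theta_j}+\mathbf 1$ for odd $j$, as required.

For (c), the residue of $i$ gives the parity of $j$, so we can remove the last term in the definition of each tally. If $i>jr$, then $\sigma_i$ is the least element of $\Sigma_{j-1}$ whose entry in what remains of $U_i$ is zero. If $i=jr$, what remains of $U_i$ and $\hat U_i$ is $e_{\theta_{j-1}}$ and $e_{\theta_{j-\ell}}$. These determine $\sigma_i=\theta_j$ through $F$. ∎

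**Lemma 2.**

*(a) Consider the numbers $t_w+p$, where $w\ge2r$ and $p$ is the position of a one in $M$. Those from different pairs $(w,p)$ differ by at least 2. Each is at distance at least $G-2D$ from every multiple of $3G$. We denote their set by $\Omega$.*

*(b) Let $w\ge w_0-1$, let $t_{w-1}<t\le t_w$, and put $\xi=t-3Gw$. Then $Z_t$ has ones at the positions*

$$a=G+d_{w-1}-\xi,\qquad b=2G+d_{w-\lambda}-\xi,$$

*and $G-D\le a\le 4G-1$. If $\xi\ge-2D$, then $Z_t\equiv2^a+2^b\pmod{2\Lambda}$.*

*Proof.* (a) The numbers $t_w+4G$ and $t_w+k$ are multiples of $g$. They lie within $D$ of $3G(w+1)+G$ and $3G(w+\lambda)+2G$ respectively, so they are all distinct. The remaining numbers are congruent to $-\mu\equiv2$ modulo $g$. They lie within $2D$ of $3Gw+G$ or $3Gw+2G$, so they too are distinct. Since $g\ge4$, both assertions follow.

(b) By (a), the ones of $Z_t$ are at those positions

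$$p-3Gq+d_{w-q}-\xi\qquad(1\le q\le w-2r)$$

that are nonnegative. The pair $(p,q)=(4G,1)$ gives $a=4G-(t-t_{w-1})$, which lies in the stated range. The pair $(k,\lambda)$ gives $b$. This pair is allowed because $w-\lambda\ge4r-2\ge2r$.

If $\xi\ge-2D$, then $|d_{w-q}-\xi|\le3D$ for every $q$. The pairs $(k,q)$ with $q<\lambda$ give positions at least $5G-3D>4G+\mu$. All other pairs give negative positions. ∎

Since $\lambda$ is odd, part (b) gives in particular

$$Z_{t_{2i}}\equiv(2^G+2^{2G})\beta^{-\sigma_i},\qquad Z_{t_{2i+1}}\equiv2^G\beta^{\sigma_i}+2^{2G}\beta^{\hat\sigma_i}\pmod{2\Lambda}. \tag{4}$$

**Lemma 3.** *For $w\ge w_0$, we have $R_w-Z_{t_w}+M\equiv R_{w+1}\pmod\Lambda$.*

*Proof.* Note that $M\equiv c$. For even $w$, the claim is immediate from (2) and (4).

For $w=2i+1$, put $V=U_i+e_{\sigma_i}$ and $\hat V=\hat U_i+e_{\hat\sigma_i}$. The left side is congruent to

$$(\bar w+1)c-2^G(V^++V^-)-2^{2G}(\hat V^++V^-).$$

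If $2r$ does not divide $i+1$, this is $R_{w+1}$ by Lemma 1(b). Otherwise $\bar w+1=m$, $V=U_{i+1}+\mathbf 1$ and $\hat V=\hat U_{i+1}+\mathbf 1$. The expression then exceeds $R_{w+1}$ by $mc-(2^G+2^{2G})\iota=\Lambda$. ∎

The last lemma says that the address alone determines what should happen. Call a step of a run *critical* if it has the form $t_w$ or $t_{2i}+1$. Every write or stop step is critical.

**Lemma 4.** *The address of a critical step is even. Moreover, let $t$ be any step of a run, and let $t'$ be a critical step with address $A'$, possibly in the run for another input. If $A_t\equiv A'+\rho\pmod\Lambda$ with $\rho\in\{0,1\}$, then $\rho=0$ and the two steps have the same type.*

*Proof.* Use the notation of Lemma 2(b) for $t$, write $w=2i+\varepsilon$, and use primes for the corresponding data of $t'$. Call $t$ *early* if $t=t_{w-1}+1$, and *late* if $\xi\ge-2D$. A critical step is early or late.

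*The form of an address.* At a late step, $Z_t\equiv 2^a+2^b$. At an early step, $Z_t=(Z_{t_{w-1}}+M)/2$, which is given modulo $\Lambda$ by (4). In both cases (2) yields

$$A_t\equiv\kappa\,2^{4G}+\alpha_2\,2^{2G}+\alpha_1\,2^G\pmod\Lambda. \tag{5}$$

Here $\kappa=\bar w$ at a late step and $\kappa=\bar w-\frac12$ at an early step. The coefficients $\alpha_1,\alpha_2$ are multiples of $2^{-D}$ and have absolute value less than $2^{4D}$. In particular, the address is even.

At a critical step the coefficients are smaller. Each is $\bar w\iota/m$ minus a nonnegative number that is at most $2\iota+1+\beta^{2r}+\iota/(2m)$. Since $\iota<2\beta^{2r}$, its absolute value is less than $6\beta^{2r}<2^D$. The number $R_w$ also has the form (5) with this smaller bound.

*Step $t$ is early or late.* We have $Z_t\equiv R_w-A'-\rho$. By the smaller bounds, $Z_t\equiv X_1+X_2\pmod{2^{4G-1}}$ for integers $X_1,X_2$ with

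$$|X_1|<2^{G+2D},\qquad 2^{2G-D}\mid X_2,\qquad |X_1+X_2|<2^{2G+2D}.$$

Reducing modulo $2^{2G-D}$ shows that the digits of $Z_t$ in positions $[G+2D,\,2G-D)$ are all equal. Reducing modulo $2^{4G-1}$ shows the same for positions $[2G+2D,\,4G-1)$. By Lemma 2(a), $Z_t$ has no adjacent ones, so all these digits are zero.

Thus neither $a$ nor $b$ lies in either interval. If $a$ were between the intervals, then $b$, which is within $D$ of $a+G$, would lie in the second. So either $a=4G-1$ and $t$ is early, or $a<G+2D$ and $t$ is late.

Both addresses now have the form (5). Reduce $A_t\equiv A'+\rho$ successively modulo $2^{G-D}$, $2^{2G-D}$, $2^{4G-1}$ and $\Lambda$. This gives

$$\rho=0,\qquad\alpha_1=\alpha_1',\qquad\alpha_2=\alpha_2',\qquad\kappa=\kappa'.$$

Hence the steps are both early or both late, $\varepsilon=\varepsilon'$, and $i\equiv i'\pmod{2r}$. From here on we drop the subscripts $i$ and $i'$.

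*Comparing coefficients.* Suppose that an integer combination of distinct powers of $\beta$ vanishes, and that its coefficients have absolute value less than $\beta$. Then all the coefficients vanish, as one sees from the lowest nonzero term. This has the following consequence.

> $(*)$ Let $\delta\in\{-2,\dots,2\}^{2r}$ have entries summing to zero. If $\delta^++\delta^-=\beta^p-2^q$ for integers $p,q$, then $\delta=0$ and $q=gp$.

Indeed, $2^q$ is a power of $\beta$ times a positive integer that is at most $\beta/2$, and $3+\beta/2<\beta$. So the two sides agree coefficient by coefficient. The right side has at most two nonzero coefficients. A nonzero $\delta$ has at least two nonzero entries, which would give the left side at least four. This proves $(*)$.

Lemma 1(a) supplies the hypotheses on $\delta$ in the first two cases below.

*Case 1: both steps are late and $\varepsilon=0$.* Here $\xi'=g\sigma'$, and $\alpha_1=\alpha_1'$ says that

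$$U^++U^-+2^{-\xi}=U'^++U'^-+\beta^{-\sigma'}.$$

By $(*)$, $U=U'$ and $\xi=g\sigma'$. Now $\alpha_2=\alpha_2'$ gives $\hat U^+=\hat U'^+$, so $\hat U=\hat U'$. Lemma 1(c) gives $\sigma=\sigma'$. Thus $\xi=g\sigma$, which means that $t=t_{2i}$. The type of such a step depends only on $i\bmod r$ and $\sigma$, so the types agree.

*Case 2: both steps are late and $\varepsilon=1$.* Here $\xi'=0$. With $\delta=(U+e_\sigma)-(U'+e_{\sigma'})$, the equation $\alpha_1=\alpha_1'$ says that

$$\delta^++\delta^-=\beta^\sigma-2^{g\sigma-\xi}.$$

By $(*)$, $\xi=0$. So $t=t_{2i+1}$, and both steps are write steps.

*Case 3: both steps are early.* Since $t'$ is critical, $\varepsilon=1$ and $t=t_{2i}+1$. By (4), the equation $\alpha_1=\alpha_1'$ says that

$$2(U-U')^++2(U-U')^-+3\beta^{-\sigma}-3\beta^{-\sigma'}=0 .$$

The coefficients have absolute value at most $7<\beta$, so they vanish. If $\sigma\ne\sigma'$, the coefficient of $\beta^{-\sigma}$ would be odd. Hence $\sigma=\sigma'$. Again the type depends only on $i\bmod r$ and $\sigma$. ∎

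Witter points out that captures can prolong a game forever [9]. The construction shows that it is hard to tell whether they will. It also adapts to a full set of pieces.

**Corollary 1.** *Let the board length and the locations of the pieces be written in binary.*

*(a) For some fixed cycle, it is PSPACE-hard to decide whether a one-piece game in which all moves are forced ever ends.*

*(b) For the cycle of Theorem 1, it is PSPACE-hard to decide the winner when each player has exactly fifteen pieces on the board.*

*Proof.* (a) Repeat the construction, treating no symbol as rejecting. A rejected input then has no stop step, so the game follows its run forever. An accepted input ends the game as before.

(b) Add fourteen black pieces on point $n$ and fourteen white pieces on point $1$. No gadget contains a die showing 1, so these stacks never block a captured piece from entering. All meetings lie between points $24$ and $n-8$. Hence neither original piece is home before they pass, and until then the stacks cannot move.

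Play is therefore unchanged until the pieces pass. By (3), the leader is then ahead by more than $2^{G-D}$ pips. The leader can bear off the original piece and then the stack in at most seven more turns, so the winner is the same. ∎

## 4 Membership in PSPACE

This section shows that the class in Theorem 1 cannot be raised, even if the cycle is part of the input. The reason is that every choice in the one-piece game has an option that ends contact.

**Theorem 2.** *One-Piece USKR and KSKR are in PSPACE. They are therefore PSPACE-complete, both in general and for the cycle of Theorem 1. If $n$ is written in unary, both are in P.*

*Proof.* The roll determines where the moving piece ends its turn. A choice arises only when the dice differ and the opposing piece is exactly one die ahead. The mover may then capture or decline. Declining produces a race, whose winner we can find by simulation.

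Consider the rule "decline if that wins the race, and capture otherwise." Call the play in which both players follow this rule the *main line*.

Suppose that Player 1 wins the main line. Then Player 2 never declines along it, and any first deviation by Player 2 enters a race that Player 2 loses. So the rule is a winning strategy for Player 1.

Suppose instead that the main line is infinite or is won by Player 2. Then any first deviation by Player 1 enters a race that Player 1 loses. So Player 1 cannot win against the rule.

Thus USKR is decided by simulating the main line. The same argument applies to KSKR, with Player 2 following the given circuit.

For a cycle of $L$ rolls, there are at most $(n+2)^2L$ combinations of a position and a place in the cycle. A main line with more turns than this is infinite. The simulation uses polynomial space, and its running time is polynomial in $n$ and the input length. ∎

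## 5 Unknown Rolls

We turn to the setting in which Witter proves EXPTIME-hardness. We take winning against unknown rolls to mean winning whatever the rolls turn out to be.

**Definition 4 (One-Piece USUR).** The input is a one-piece position and the player who is about to roll. The problem is to decide whether Player 1 can win against an adversary who chooses all the rolls and the moves of Player 2.

**Theorem 3.** *One-Piece USUR is in P.*

*Proof.* Boards with $n<16$ are handled by a finite table, so assume $n\ge16$. Let black be at $x$ and white at $y$.

In a race, the adversary does best to give 1-2 to Player 1 and 6-6 to Player 2. It suffices to compare $\lceil(N-x)/3\rceil$ with $\lceil y/24\rceil$, with a tie going to the player about to roll.

Next, we claim that the adversary wins whenever the pieces are in contact and Player 2 is about to roll. While the distance between the pieces exceeds 12, the adversary gives each player 1-2 in turn. Eventually Player 2 is about to roll at a distance between 1 and 12. Every such distance can be hit with some roll, so Player 2 either bears off or captures.

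After a capture, black is at $0$ and white is at some $y'<y$. If $y'\ge4$, the adversary gives Player 1 the roll 1-2, and the claim follows by induction on $y$. If $y'\le3$, Player 1 is given 4-4, which neither captures nor wins. Player 2 then bears off. This proves the claim.

Finally, suppose that the pieces are in contact and Player 1 is about to roll. Each of the constantly many rolls and moves either wins at once or leads to a case already solved. Player 1 can win exactly when every roll admits a winning move. ∎

Since P differs from EXPTIME, this problem is not EXPTIME-hard.

## 6 Conclusion

With repeating known rolls and a board length in binary, the capture rule alone makes backgammon PSPACE-complete. One piece per player and one fixed cycle suffice, with no blocked points and no decisions. For one piece the order of difficulty in [9] is reversed: unless P equals PSPACE, predicting the winner under known rolls is harder than deciding whether a win is certain under all rolls.

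Our cycle is enormous, and it would be interesting to know whether a short one is already hard. We also leave open whether some fixed number of pieces makes the game with repeating rolls EXPTIME-hard. By Theorem 2, one piece each does not, unless PSPACE equals EXPTIME. Finally, our results do not address the complexity of computing winning probabilities with fair dice.

## References

1. A. M. Ben-Amram. Mortality of iterated piecewise affine functions over the integers: decidability and complexity. *Computability* 4 (2015).
2. J. H. Conway. Unpredictable iterations. *Proceedings of the 1972 Number Theory Conference*, Boulder.
3. E. D. Demaine. Playing games with algorithms: algorithmic combinatorial game theory. *MFCS 2001*.
4. D. Eppstein. The complexity of iterated reversible computation. arXiv:2112.11607.
5. E. B. Keeler and J. Spencer. Optimal doubling in backgammon. *Operations Research* 23 (1975).
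6. A. Klapper and M. Goresky. Feedback shift registers, 2-adic span, and combiners with memory. *Journal of Cryptology* 10 (1997).
7. T. V. Kuptsov and G. A. Khaziev. Turing completeness of greedy UNO with an ultimately periodic infinite deck. arXiv:2611.29739.
8. A. M. Ross, A. Benjamin and M. Munson. Estimating winning probabilities in backgammon races. In *Optimal Play: Mathematical Studies of Games and Gambling* (2007).
9. R. T. Witter. Backgammon is hard. arXiv:2106.16172.
10. D. Zare. Backgammon ends. Exposition of a 1994 theorem of C. McMullen. people.math.harvard.edu/~ctm/expositions/html/bgends.html.
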